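# The Price of Certainty: Tight Bounds for Error-Free Greedy Colouring in Anonymous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a greedy colouring, every node has the smallest colour not used by its neighbours. Jeavons, Scott and Xu gave an error-free algorithm that finds such a colouring in expected time $O(\Delta+\log n)$. It runs on anonymous networks with $n$ nodes and maximum degree $\Delta$, where the nodes know nothing about the network and broadcast only colour values. We show that this running time is optimal in their model.

Our main result is that the linear dependence on $\Delta$ survives in a much stronger model, until $\Delta$ reaches $\sqrt n$. For $4\le\Delta\le n/2$, every error-free anonymous algorithm needs $\Omega(\min\{\Delta,\sqrt n\})$ time. This holds even if the network is connected, the nodes know $n$ and $\Delta$ exactly, and messages have unlimited length. The best previous lower bound in terms of $n$ for unlimited messages was $\Omega(\log n/\log\log n)$.

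The threshold $\sqrt n$ is the right one. When $n$ is known, we give an error-free algorithm with expected time $O(\sqrt n)$ using long messages. We give another with expected time $O(\sqrt n\log^8 n)$ using $O(\log n)$-bit messages on distinguishable channels. Finally, we show that deleting one edge can force a greedy colouring to change at distance $\Theta(\min\{\Delta,\sqrt n\})$, and no further.

## 1 Introduction

Colouring a network with $\Delta+1$ colours is one of the basic symmetry-breaking tasks of distributed computing. It can be done in $O(\log n)$ expected time by anonymous processors that never make a mistake [15]. A *greedy colouring* must satisfy the extra condition that no node could move to a smaller colour. Such colourings often use far fewer than $\Delta+1$ colours, and they are trivial to find sequentially.

Jeavons, Scott and Xu [14] showed that greedy colourings can be found in expected time $O(\Delta+\log n)$ under very harsh conditions, matching earlier algorithms that need more information [10, 20]. They noted that their companion algorithm for maximal independent set selection is optimal, but made no such claim for colouring. The term $\Delta$ looks like a weakness of the method: on a complete graph their algorithm colours the nodes one at a time, although the diameter is 1.

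We show that this behaviour cannot be avoided in their model. We then determine how much an error-free algorithm can gain from longer messages, distinguishable channels and knowledge of the size of the network.

### 1.1 Our Results

We first consider anonymous nodes with no information about the size of the network. If an algorithm succeeds with probability bounded away from zero, then no node can output colour $c$ before step $c-2$, however long the messages are (Theorem 4.1). Together with a standard symmetry argument, this shows that the time bound of [14] is optimal in its model for all $\Delta$ and $n$ (Corollary 4.3).

That proof hides rare bad events in an enormous network, so it says nothing once $n$ is known. Our main result deals with this case. For $4\le\Delta\le n/2$, an *error-free* anonymous algorithm needs $\Omega(\min\{\Delta,\sqrt n\})$ steps even on connected networks whose size and maximum degree are known exactly (Theorem 5.1). The proof takes the colours chosen on a clique and builds from them a second network, using only quadratically many nodes. The nodes can mistake this network for the first, but in it their choices cannot be completed.

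We then show that knowing $n$ does help beyond this point. Error-free greedy colouring is possible in expected time $O(\sqrt n)$ with long messages. It is possible in expected time $O(\sqrt n\log^8 n)$ with $O(\log n)$-bit messages on distinguishable channels (Theorem 6.1). We know of no published sublinear bound for general graphs with messages of this length, even when errors and unique identifiers are allowed.

The same threshold governs the repair of a greedy colouring after an edge is deleted (Theorem 7.1). This gives a lower bound that allows both errors and unique identifiers, for algorithms that must leave an already greedy input unchanged (Corollary 7.2).

Some restriction is needed in all of these lower bounds. An algorithm that knows $n$, starts from scratch, sends long messages and may occasionally fail needs only $O(\log^2 n)$ steps [19]. Our results therefore give an exponential gap between high probability and certainty. We do not determine whether time close to $\sqrt n$ can be achieved with short *broadcasts*.

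## 2 Preliminaries

For a graph $G=(V,E)$, we write $\Gamma(v)$ for the set of neighbours of $v$, $n$ for the number of nodes, and $\Delta$ for the maximum degree. Logarithms are natural unless a base is shown.

We use the following Chernoff bounds for a sum $X$ of independent Bernoulli variables:

$$\Pr[X>2\mu]\le e^{-\mu/3}\ \text{ if }\mathbb EX\le\mu,\qquad \Pr[X\le\mu/2]\le e^{-\mu/8}\ \text{ if }\mathbb EX\ge\mu. \tag{1}$$

### 2.1 Greedy Colouring

**Definition 2.1 (Greedy Colouring).** A function $f:V\to\{1,2,\dots\}$ is a *greedy colouring* (or Grundy colouring) if, for every node $v$, $f(v)$ is the smallest positive integer not in $f(\Gamma(v))$.

In particular, $f(v)\le\deg(v)+1$. In a *first-fit step*, an uncoloured node takes the smallest colour not used by its coloured neighbours. This turns a greedy colouring of an induced subgraph into a greedy colouring of a larger one. Non-adjacent nodes may take such steps simultaneously.

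**Lemma 2.2.** *Suppose that the nodes of a path in an $n$-node graph carry distinct positive integers $f(v)\le\deg(v)+1$. Then the distance in the graph between the ends of the path is less than $\sqrt{6n}-1$.*

**Proof.** Let $d$ be this distance. For $j=0,\dots,d$, choose a node $u_j$ of the path at distance exactly $j$ from its first node. Each node of the graph lies in at most three of the sets $\Gamma(u_j)\cup\{u_j\}$. Hence

$$3n\ \ge\ \sum_{j=0}^d(\deg(u_j)+1)\ \ge\ \sum_{j=0}^d f(u_j)\ \ge\ \frac{(d+1)(d+2)}2 ,$$

and so $(d+1)^2<6n$. ∎

### 2.2 Distributed Computation Model

The network is synchronous and anonymous: all nodes run the same program, start together, and have no identifiers. It need not be connected unless we say so. Each node knows its degree, and its channels are numbered $1,\dots,\deg(v)$ in an arbitrary way. We state in each result which global parameters the nodes are given.

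Step 0 consists of local computation only. In each later step, every node does the following:

1. It sends on each channel a message determined by its state, or stays silent.
2. It receives the messages sent to it.
3. It performs an arbitrary local computation.

Each local computation may make a private random choice with finitely or countably many outcomes, such as drawing a finite string of random bits. Messages have unlimited length unless we say otherwise.

A node *decides* when it irrevocably outputs a colour. It may continue to communicate afterwards. The running time is the step at which the last node decides. A run *succeeds* if all nodes decide and their colours form a greedy colouring. An algorithm is *error-free* on a class of networks if it succeeds with probability 1 on each of them, for every numbering of the channels.

The model of [14] is a special case. There the nodes have no information, broadcast a single colour value or stay silent, and learn only the set of values broadcast by their neighbours. The algorithm of [14] is error-free on all networks.

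## 3 Related Results

### 3.1 Distributed Greedy Colouring

Gavoille, Klasing, Kosowski, Kuszner and Navarra [10] proved a lower bound of $\Omega(\log n/\log\log n)$ for greedy colouring, which holds even with unique identifiers. The first colour class is a maximal independent set, so the randomised lower bound $\Omega(\min\{\Delta,\log\log n/\log\log\log n\})$ of Balliu et al. [3] also applies. Neither bound exceeds $\log n$, so neither shows that the term $\Delta$ in $O(\Delta+\log n)$ is needed. Kosowski and Kuszner [17] proved an $\Omega(\Delta)$ bound for the more constrained *largest-first* problem, in which the colouring order must respect the degrees.

With long messages, the decompositions of Linial and Saks [19] give a greedy colouring in $O(\log^2 n)$ steps with high probability (see also [11]). Fast algorithms for $(\Delta+1)$-colouring, such as the recent $O(\sqrt\Delta+\log^* n)$ algorithm of Fuchs and Kuhn [9], do not guarantee a greedy colouring. Table 1 summarises the position.

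**Table 1.** Time needed for greedy colouring. The last two rows assume $4\le\Delta\le n/2$.

| Setting | Messages | Lower bound | Upper bound |
|---|---|---|---|
| Identifiers, $n$ known | Unlimited | $\Omega(\log n/\log\log n)$ [10] | $O(\log^2 n)$ [19] |
| Anonymous, no information | Broadcast colours | $\Omega(\Delta+\log n)$, **this paper** | $O(\Delta+\log n)$ [14] |
| Anonymous, error-free, $n$ and $\Delta$ known | Unlimited | $\Omega(\min\{\Delta,\sqrt n\})$, **this paper** | $O(\Delta+\log n)$ [14]; $O(\sqrt n)$, **this paper** |
| As in the previous row | $O(\log n)$ bits per channel | As in the previous row | $O(\Delta+\log n)$ [14]; $O(\sqrt n\log^8 n)$, **this paper** |

### 3.2 Sources of the Techniques

Lifting a run from one anonymous network to another is due to Angluin [2]. Amplifying a rare failure in a network of unknown size is due to Itai and Rodeh [13]. Theorem 4.1 is a short application of these ideas, in the spirit of the locality bound of [10]. The logarithmic term in Corollary 4.3 comes from the usual argument for bit complexity [18].

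The graph used in Section 7 is essentially Kierstead's example showing that first-fit can use many chains on an order of width two [16]. It is a path of half-graphs. Aboulker, Bonnet, Kim and Sikora [1] used short paths of half-graphs to transmit a colour in a hardness reduction. What we add in Section 5 is that a long path of half-graphs is locally indistinguishable from a clique, and that it can be ordered to defeat whichever colouring the algorithm has chosen. The repair distance in Section 7 is a variant of the mending radius of Balliu et al. [4].

Our short-message algorithm draws on several known ideas: the clustering of [19], colouring a random batch of nodes after gathering its induced subgraph (as in [12]), and spreading information through many random sparse subgraphs [6, 7]. The last of these is normally applied to highly connected networks. We need no connectivity assumption, because a count of the kind used for spanners [5] shows that few edges are badly served.

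## 4 Lower Bound for Networks of Unknown Size

**Theorem 4.1.** *Suppose that the nodes are given no global information, except possibly $\Delta$. Suppose also that, for some $p>0$, an algorithm succeeds with probability at least $p$ on every forest of maximum degree $\Delta$. Then on every network of maximum degree $\Delta$, with probability 1, every node that has decided by step $t$ has colour at most $t+2$.*

Thus a successful run on a graph of chromatic number $\chi$ takes at least $\chi-2$ steps. Before proving the theorem, we state the lifting argument in the form that we need.

Let $X$ be a set of nodes of a graph $H$, and let $\varphi$ map the nodes within distance $t+1$ of $X$ to nodes of $G$. We call $\varphi$ a *$t$-imitation around $X$* if, for every node $y$ within distance $t$ of $X$, it maps $\Gamma_H(y)$ bijectively onto $\Gamma_G(\varphi(y))$.

**Lemma 4.2.** *Let $\varphi$ be a $t$-imitation around $X$, and suppose that an algorithm is given the same global parameters on $G$ and $H$. Fix a run of steps $0,\dots,t$ on $G$ that has positive probability. The channels of $H$ can be numbered so that, with positive probability, every $x\in X$ passes through the same states in these steps as $\varphi(x)$ does in the fixed run.*

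**Proof.** At each node $y$ within distance $t$ of $X$, copy the channel numbers from $\varphi(y)$. Number the other channels arbitrarily. Let $A_s$ be the event that every node within distance $t-s$ of $X$ has the same state after step $s$ as its image.

The event $A_0$ has positive probability. It asks finitely many independent random choices to take outcomes that each have positive probability.

Now suppose that $A_0,\dots,A_{s-1}$ hold, where $1\le s\le t$. Each node within distance $t-s$ of $X$ then receives in step $s$ the same messages, on the same channels, as its image. With positive probability, all these nodes also make the same random choices as their images, and then $A_s$ holds. By induction, $A_0\cap\dots\cap A_t$ has positive probability. ∎

**Proof of Theorem 4.1.** Suppose that, with positive probability, a node $v$ of $G$ decides on a colour greater than $t+2$ by step $t$. There are only countably many runs of steps $0,\dots,t$. Hence in some particular run of positive probability, $v$ decides on a colour $c\ge t+3$.

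Let $H$ be the tree of non-backtracking walks from $v$ of length at most $t+1$, rooted at the walk of length 0. Mapping each walk to its last node gives a $t$-imitation around the root. By Lemma 4.2, the root decides on $c$ with some probability $\delta>0$ when the nodes are given the same information as in $G$.

In a greedy colouring, a node of colour $c$ starts a path with colours $c,c-1,\dots,1$. This path has at least $t+2$ edges, whereas $H$ has height at most $t+1$. So the run fails whenever the root decides on $c$.

Now take $s$ disjoint copies of $H$, together with a star $K_{1,\Delta}$. This forest has maximum degree $\Delta$, and the algorithm succeeds on it with probability at most $(1-\delta)^s$. For large $s$ this is less than $p$, a contradiction. ∎

**Corollary 4.3.** *Suppose that an algorithm is given no global information, succeeds with probability at least $p>0$ on every network, and uses only finitely many different messages when run on a single edge. Then for all large $n$ and all $1\le\Delta<n$, its expected running time is $\Omega(\Delta+\log n)$ on some network with $n$ nodes and maximum degree $\Delta$.*

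The condition on messages holds whenever their length is bounded in terms of the largest colour used, as it is in [14].

**Proof.** Take $K_{\Delta+1}$, together with disjoint edges and at most one isolated node. By Theorem 4.1, successful runs take at least $\Delta-1$ steps. This suffices if $\Delta\ge n/2$, so we may assume that there are at least $n/4-2$ disjoint edges.

Consider one of these edges. The *behaviour* of an end at step $s$ consists of its status after that step (undecided, colour 1, colour 2, or another colour) and what it will send in the next step. There is a constant number $a$ of possible behaviours.

Condition on both ends showing the same given sequence of behaviours before step $s$. This restricts the random choices of the two ends separately and in the same way. Their behaviours at step $s$ are therefore independent and identically distributed, and so they agree with probability at least $1/a$. Hence, with probability at least $a^{-(t+1)}$, the two ends have the same status after step $t$. In that case the edge has not been greedily coloured.

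Take $t+1=\lfloor\frac12\log_a n\rfloor$. The probability that the algorithm has succeeded by step $t$ is at most $(1-n^{-1/2})^{n/4-2}=o(1)$. So with probability at least $p-o(1)$, the running time is at least $\max\{\Delta-1,t\}$. ∎

## 5 Lower Bound for Networks of Known Size

The tree in the last section can have about $\Delta^{t+1}$ nodes. If $n$ is known, it is therefore useful only for $t$ up to about $\log n/\log\Delta$. We now replace it with a graph that grows linearly with $t$.

**Theorem 5.1.** *Let $n\ge72$ and $4\le\Delta\le n/2$, and put*

$$m=\min\{\Delta-1,\ \lfloor\sqrt{n/8}\rfloor\}.$$

*There is a connected network $G$ with $n$ nodes and maximum degree $\Delta$, containing a set $Q$ of $m$ nodes, such that the following holds. Take any anonymous algorithm that is given $n$ and $\Delta$ and is error-free on connected networks with these parameters. On $G$, with probability 1, for every $t$ at most $t+2$ nodes of $Q$ have decided by step $t$. In particular, the running time is at least $m-2$ with probability 1.*

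In Section 4 we showed that one large colour was impossible. Here we show instead that several colours cannot occur together, using the following observation.

**Lemma 5.2.** *If $f$ is a greedy colouring and $f(u)<f(v)$, then some node of $\Gamma(v)\setminus\Gamma(u)$ has colour $f(u)$.*

**Proof.** The node $v$ has a neighbour of colour $f(u)$, and $u$ has none. ∎

**Proof of Theorem 5.1.** Let $L=n-m-\Delta$. Since $4m^2\le n/2\le n-\Delta$, we have $L>m$. The network $G$ consists of:

- a clique on $Q\cup\{x_0\}$, where $|Q|=m$;
- a path $x_0x_1\cdots x_L$;
- $\Delta-1$ leaves attached to $x_L$.

It is connected and has $n$ nodes. Its maximum degree is $\Delta$, since $m+1\le\Delta$.

Suppose that, with positive probability, $k=t+3$ nodes of $Q$ have decided by step $t$. Then $t\le m-3$. Fix a run of steps $0,\dots,t$ that has positive probability and in which this happens. The algorithm is error-free, so these $k$ nodes have different colours. Call them $w_1,\dots,w_k$, numbered so that their colours satisfy

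$$c_1<c_2<\dots<c_k.$$

We use this order to construct a second network $H$ in three stages.

1. For each $i\in\{-(t+1),\dots,t+1\}$, take a copy of the subgraph of $G$ induced by $Q\cup\{x_0,\dots,x_t\}$. Write $(i,v)$ for the node $v$ in copy $i$.
2. Delete all edges between the nodes $(i,w_1),\dots,(i,w_k)$ within each copy. Then join $(i,w_a)$ to $(i+1,w_b)$ whenever $a<b$ and both copies exist.
3. Add new nodes until there are exactly $n$. Use them to form a path from $(0,x_t)$ whose last node has $\Delta-1$ leaves attached.

The third stage is possible because the copies contain

$$(2t+3)(m+t+1)\le(2m-3)(2m-2)<4m^2\le n-\Delta$$

nodes in total.

Each copy is still connected, through its node $x_0$, and consecutive copies are joined by an edge. So $H$ is connected. The nodes of the copies have degree at most $m+1$, and the last node of the new path has degree $\Delta$. Thus $H$ has the same size and maximum degree as $G$.

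Let $X=\{(0,w_1),\dots,(0,w_k)\}$.

**Claim 1.** *The map $\varphi(i,v)=v$ is a $t$-imitation around $X$.*

An edge changes the index of the copy by at most 1, and every copy of $x_j$ is at distance at least $j+1$ from $X$. So the new nodes are at distance at least $t+2$ from $X$. Moreover, every node within distance $t$ of $X$ has the form $(i,v)$ with $|i|\le t$ and $v\ne x_t$.

If $v$ is not one of $w_1,\dots,w_k$, then the neighbours of such a node are exactly the nodes $(i,u)$ with $u\in\Gamma_G(v)$. If $v=w_a$, then its neighbours are

$$\{(i-1,w_b):b<a\}\ \cup\ \{(i+1,w_b):b>a\}\ \cup\ \{(i,u):u\in Y\}, \tag{2}$$

where $Y=(Q\cup\{x_0\})\setminus\{w_1,\dots,w_k\}$. In both cases $\varphi$ maps the neighbours bijectively onto $\Gamma_G(v)$. This proves Claim 1.

**Claim 2.** *No greedy colouring $f$ of $H$ has $f(0,w_a)=c_a$ for all $a$.*

Formula (2) holds in every copy, once nodes that do not exist are omitted. It shows that, for $a<k$,

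$$\Gamma_H(i,w_{a+1})\setminus\Gamma_H(i,w_a)=\begin{cases}\{(i-1,w_a)\}&\text{if } i>-(t+1),\\ \emptyset&\text{if } i=-(t+1).\end{cases} \tag{3}$$

Suppose that such an $f$ exists. We show by induction that, for $j=0,\dots,t+1$,

$$f(-j,w_a)=c_a\qquad\text{for } 1\le a\le k-j.$$

The case $j=0$ is the assumption. Suppose that the statement holds for some $j\le t$, and let $a\le k-j-1$. Then $f(-j,w_a)=c_a<c_{a+1}=f(-j,w_{a+1})$. By Lemma 5.2 and (3), we have $f(-j-1,w_a)=c_a$, as required.

At $j=t+1$ we have $k-j=2$. So the nodes $(-t-1,w_1)$ and $(-t-1,w_2)$ have colours $c_1<c_2$. This contradicts Lemma 5.2, since the set in (3) is now empty. This proves Claim 2.

By Claim 1 and Lemma 4.2, the channels of $H$ can be numbered so that, with positive probability, each node $(0,w_a)$ decides on $c_a$. By Claim 2, all such runs fail. This contradicts the assumption that the algorithm is error-free. ∎

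Labels that are distinct within distance two can replace randomness in anonymous networks, as far as solvability is concerned [8]. Theorem 5.1 still holds if the nodes are given such labels from $\{1,\dots,n\}$. Give each node $(i,v)$ the label of $v$. This is valid because $\varphi$ is injective on the copied nodes of every closed neighbourhood. The new nodes can then be labelled one at a time, and the proof is unchanged.

## 6 Algorithms for Networks of Known Size

We now show that the term $\sqrt n$ in Theorem 5.1 cannot be improved.

**Theorem 6.1.** *Suppose that the nodes are given $n$. There is an error-free anonymous algorithm for greedy colouring with expected running time*

*(a) $O(\sqrt n)$, if messages have unlimited length;*

*(b) $O(\sqrt n\log^8 n)$, if each channel carries $O(\log n)$ bits per step.*

We first show how to remove a small probability of error at an additive cost of $O(\sqrt n)$. We then give two algorithms with a small probability of error. Both begin by drawing random identifiers from $\{1,\dots,n^4\}$. These are distinct except with probability at most $n^{-2}$, and we assume in the analysis that they are distinct. We may also assume that $n$ is large.

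We will use the following simple procedure twice. In a round of *volunteering with parameter $d$*, each participating uncoloured node volunteers with probability $1/d$. A volunteer with no volunteering neighbour takes a first-fit step and announces its colour. A participating node of degree less than $d$ is coloured in each round with probability at least $1/(ed)$.

### 6.1 Removing the Possibility of Error

**Lemma 6.2.** *Suppose that the nodes are given $n$, and that some algorithm produces a greedy colouring within $T(n)$ steps with probability $1-O(n^{-2})$. Then there is an error-free algorithm with expected running time $T(n)+O(\sqrt n)$. Its additional messages have $O(\log n)$ bits.*

**Proof.** Run the given algorithm for $T(n)$ steps, and treat its output as tentative. Any node without a colour in $\{1,\dots,n\}$ tentatively takes colour 1. Neighbours then exchange tentative colours.

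Call a node *faulty* if its colour is not the smallest one missing from its neighbourhood. Call it *unsound* if some path with strictly decreasing colours leads from it to a faulty node, where paths of length 0 are allowed. Call all other nodes *sound*.

A sound node is not faulty, and all its neighbours with smaller colours are sound. So the tentative colours form a greedy colouring of the subgraph induced by the sound nodes.

Every unsound node is within distance $\sqrt{6n}$ of a faulty node. To see this, follow a decreasing path up to its first faulty node. The earlier nodes are not faulty, so each has colour at most its degree plus one, and Lemma 2.2 applies to them.

The algorithm continues as follows.

1. The faulty nodes raise an alarm, which is flooded for $\lfloor\sqrt{6n}\rfloor$ steps. Each node that has neither raised nor heard an alarm decides on its tentative colour. All these nodes are sound.
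2. The faulty nodes declare to their neighbours that they are unsound. During the next $n$ steps, any node that hears such a declaration from a neighbour of smaller colour makes one too. This identifies exactly the unsound nodes. The remaining sound nodes then decide on their tentative colours.
3. The unsound nodes discard their colours and obtain new ones by volunteering with parameter $n$.

This terminates with probability 1, and the result is always a greedy colouring. If the tentative colouring was greedy, then every node decides in stage 1. Otherwise, which happens with probability $O(n^{-2})$, the last two stages take expected time $O(n\log n)$. ∎

### 6.2 Long Messages

Put $B=\lceil\log_2 n\rceil+2$ and $r=2B$. The next lemma is the clustering procedure of Linial and Saks [19]. We include the proof to make the message length explicit.

**Lemma 6.3.** *Let $F$ be a graph with at most $n$ nodes, which have distinct $O(\log n)$-bit identifiers. In $O(\log n)$ steps, using $O(\log n)$-bit messages, the nodes can select a set $K$ such that:*

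- *each node lies in $K$ with probability at least $1/4$;*
- *any two nodes in the same component of $F[K]$ are within distance $r$ in $F$.*

**Proof.** Each node $y$ draws a non-negative integer $\rho_y$ with $\Pr[\rho_y\ge j]=2^{-j}$, and truncates it at $B$. The *centre* of $v$ is the node $y$ of largest identifier with $\operatorname{dist}(y,v)\le\rho_y$. The node $v$ joins $K$ if this inequality is strict.

Without truncation, $v$ would join with probability $1/2$, since the geometric distribution is memoryless. Truncation changes some value with probability at most $1/4$. This gives the first property.

If two nodes of $K$ are adjacent, then the centre of each is a candidate for the centre of the other. So they have the same centre. This gives the second property.

Finally, let $M_j(v)$ be the largest identifier of a node $y$ with $\rho_y-\operatorname{dist}(y,v)\ge j$, or 0 if there is none. It is the maximum of the values $M_{j+1}(u)$ for $u\in\Gamma(v)$ and, if $\rho_v\ge j$, the identifier of $v$. So $M_B,\dots,M_0$ can be computed in turn, and $v\in K$ exactly when $M_1(v)=M_0(v)$. ∎

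**Proof of Theorem 6.1(a).** Apply Lemma 6.3 to the graph induced by the uncoloured nodes. In $O(\log n)$ further steps, every node of $K$ learns its component and the colours already used next to it. Each component is then coloured by first-fit in order of identifiers. Different components are not adjacent, so these steps do not interfere.

After $O(\log n)$ repetitions, all nodes are coloured with probability $1-O(n^{-2})$. Now apply Lemma 6.2 with $T(n)=O(\log^2n)$. ∎

### 6.3 Short Messages

With short messages a node cannot learn a large dense component quickly. Instead we colour random batches of roughly $\sqrt n$ nodes. If the degrees are about $D\ge\sqrt n$, then a batch is described by about $D$ words. We send these words through about $D$ different sparse subgraphs of the network, so that no edge is heavily loaded.

**Lemma 6.4.** *Suppose that the nodes are given $n$ and that each channel carries $O(\log n)$ bits per step. Then a greedy colouring can be found in $O(\sqrt n\log^8 n)$ steps with probability $1-O(n^{-2})$.*

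**Proof.** We call a probability *negligible* if it is $O(n^{-10})$. The algorithm follows a fixed schedule of *phases*, with parameters $N=n,n/2,n/4,\dots$, for as long as $N>\sqrt n$. We will show that a phase which starts with at most $N$ uncoloured nodes ends with at most $N/2$, except with small probability.

Fix such a phase. Let $G'$ be the graph induced by the nodes that are uncoloured at its start. All these nodes relay messages throughout the phase, and degrees always refer to $G'$. Define

$$D_0=\lceil\sqrt N\log n\rceil,\qquad \varepsilon=\frac1{384\,r\sqrt N},\qquad k=\lceil400\,r\log n\rceil .$$

The nodes of degree less than $D_0$ first perform $O(D_0\log n)$ rounds of volunteering with parameter $D_0$. This colours all of them, except with negligible probability.

The other nodes are divided into the classes

$$V_D=\{v: D\le\deg(v)<2D\},\qquad D=D_0,\,2D_0,\,4D_0,\dots,\quad D\le N,$$

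which are treated one after another.

For the class $V_D$, put $q=3\log n/D$, and define a random subgraph $R$ of $G'$ as follows. Each node is a *hub* with probability $q$, and each edge is *picked* with probability $q$, all independently. The subgraph $R$ consists of the picked edges and all edges incident with hubs. For an edge $uv$ with both ends in $V_D$, let

$$\beta(uv)=\Pr[\operatorname{dist}_R(u,v)>5].$$

Call such an edge *fragile* if $\beta(uv)>1/(8r)$. Call a node *exceptional* if it is incident with more than $1/(2\varepsilon)$ fragile edges.

**Claim 3.** *There are at most $N/2$ exceptional nodes in all the classes together.*

Fix $D$. We bound the expected number of edges inside $V_D$ whose ends are at distance more than 5 in $R$.

The probability that some node of $V_D$ has no neighbouring hub is at most $N(1-q)^D\le n^{-2}$. So this case contributes at most $1/2$ to the expectation.

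Otherwise, fix the hubs, and assign each node of $V_D$ to one neighbouring hub. Nodes assigned to the same hub are within distance 2 in $R$. Consider two different hubs, and suppose that $s$ edges join their groups. If any of these edges is picked, then all of them have their ends within distance $2+1+2=5$ in $R$. So this pair of hubs contributes at most $s(1-q)^s\le1/q$ in expectation.

The expected number of pairs of hubs is at most $N^2q^2/2$. Hence

$$\sum_{uv}\beta(uv)\le \frac{N^2q}2+\frac12\le N^2q,$$

and $V_D$ contains at most $8rN^2q=24rN^2\log n/D$ fragile edges. Summing over $D$ gives at most $48rN^{3/2}$ fragile edges. The number of exceptional nodes is therefore at most $2\cdot48rN^{3/2}\cdot2\varepsilon=N/2$. This proves Claim 3.

We next define a communication procedure, $\mathrm{Spread}(h)$. Its input is a collection of *words* of $O(\log n)$ bits, each held by some node. The nodes generate $kD$ fresh independent copies $R_1,\dots,R_{kD}$ of $R$. For each word, its holder chooses $k$ distinct indices uniformly at random. For each chosen index $i$, a copy of the word, tagged with $i$, is flooded for $h$ hops in $R_i$.

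**Claim 4.** *If there are $O(D)$ words, then $\mathrm{Spread}(h)$ can be carried out in $O(h\log^4 n)$ steps, except with negligible probability.*

An edge lies in each $R_i$ with probability at most $3q$, and $kDq=O(\log^3 n)$. Each index is chosen by each word with probability $1/D$. So by (1) and a union bound, the following hold except with negligible probability:

- each node is a hub in $O(\log^3 n)$ of the subgraphs;
- each edge lies in $O(\log^3 n)$ of the subgraphs;
- each index is chosen by $O(\log n)$ words.

To generate the subgraphs, each node tells its neighbours the indices for which it is a hub. For each edge, the end with the larger identifier chooses and reports the indices for which that edge is picked. This takes $O(\log^3 n)$ steps. In each hop, an edge must then carry $O(\log^4 n)$ tagged words. We allot this many steps to each hop, and discard any excess. This proves Claim 4.

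The class $V_D$ is treated by repeating the *trial* shown in Table 2.

**Table 2.** One trial for the class $V_D$.

| Stage | Action |
|---|---|
| 1 | Each uncoloured node of $V_D$ joins the *batch* with probability $\varepsilon$, and informs its neighbours. |
| 2 | Run $\mathrm{Spread}(5)$ on the identifiers of the batch nodes. A batch node *withdraws* if, for some neighbour in the batch, more than $k/(4r)$ of the $k$ copies of that neighbour's identifier fail to reach it. |
| 3 | Apply Lemma 6.3 to the graph $F$ induced by the remaining batch nodes, obtaining a set $K$. |
| 4 | Each node of $K$, with $d$ neighbours in $K$ say, forms a *record*. This lists those neighbours and the $d+1$ smallest colours not used by the node's coloured neighbours in $G$. Each entry, tagged with the node's identifier, is one word. Run $\mathrm{Spread}(5r)$ on these words. |
| 5 | Each node of $K$ uses the records to simulate first-fit on its component of $F[K]$, in order of identifiers. It takes the resulting colour and announces it. |

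The $d+1$ colours in a record suffice for stage 5, since at most $d$ of them can be taken by neighbours in $K$.

**Claim 5.** *A trial takes $O(\log^5 n)$ steps and, except with negligible probability, colours all of $K$ by valid first-fit steps. Each uncoloured non-exceptional node of $V_D$ is coloured with probability at least $\varepsilon/9$.*

By (1), except with negligible probability, the batch has $O(\varepsilon N+\log n)$ nodes, and each has $O(\varepsilon D+\log n)$ neighbours in the batch. The number of words in stage 2 or stage 4 is then

$$O\big(\varepsilon^2ND+\varepsilon N\log n+\varepsilon D\log n+\log^2 n\big)=O(D),$$

because $D\ge\sqrt N\log n$ and $N>\sqrt n$. So Claim 4 gives the time bound. It also allows us to analyse the floods as though nothing were discarded, at the cost of a negligible probability.

Let $u$ and $v$ be adjacent batch nodes. In stage 2, the number of copies of the identifier of $u$ that fail to reach $v$ is binomial with parameters $k$ and $\beta(uv)$. By (1):

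- if $\beta(uv)\le1/(8r)$, this number exceeds $k/(4r)$ with probability at most $e^{-k/(24r)}$;
- if $\beta(uv)\ge1/(2r)$, it is at most $k/(4r)$ with probability at most $e^{-k/(16r)}$.

Both probabilities are at most $n^{-16}$. So, except with negligible probability, a node withdraws only if it has a fragile edge to another batch node, and every edge of $F$ has $\beta<1/(2r)$.

Now let $u$ and $v$ lie in the same component of $F[K]$. They are joined by a path of at most $r$ edges in $F$. A union bound along this path gives

$$\Pr[\operatorname{dist}_R(u,v)\le5r]\ge1/2.$$

Stage 4 uses fresh subgraphs, so each word of $u$ fails to reach $v$ with probability at most $2^{-k}$. Hence, except with negligible probability, every node of $K$ receives all the records of its component. The members of each component then simulate the same first-fit steps.

Finally, consider an uncoloured non-exceptional node of $V_D$. It joins the batch with probability $\varepsilon$. Independently, with probability at least $1/2$, no node joined to it by a fragile edge does so. If it does not withdraw, it enters $K$ with probability at least $1/4$. It is therefore coloured with probability at least $\varepsilon/8-O(n^{-10})\ge\varepsilon/9$. This proves Claim 5.

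We perform $O(\varepsilon^{-1}\log n)=O(\sqrt N\log^2 n)$ trials for each class. By Claim 5, this colours all its non-exceptional nodes, unless some trial goes wrong or a further negligible event occurs. By Claim 3, at most $N/2$ nodes remain uncoloured at the end of the phase.

There are $O(\log n)$ classes, so the phase takes $O(\sqrt N\log^8 n)$ steps. Summing over the phases gives $O(\sqrt n\log^8 n)$ steps.

After the last phase, at most $\sqrt n$ nodes are uncoloured. These are coloured in $\lceil\sqrt n\rceil$ further rounds. In each round, every uncoloured node whose identifier exceeds those of all its uncoloured neighbours takes a first-fit step.

We have excluded $O(n)$ negligible events and the event that two identifiers coincide. So the failure probability is $O(n^{-2})$. ∎

Theorem 6.1(b) now follows from Lemmas 6.2 and 6.4.

**Corollary 6.5.** *Let $\log n\le\Delta\le n/2$. For error-free anonymous algorithms that are given $n$ and $\Delta$ and may send messages of unlimited length, the optimal worst-case expected time for greedy colouring is $\Theta(\min\{\Delta,\sqrt n\})$. With $O(\log n)$ bits per channel per step, the same holds up to a factor of $O(\log^8 n)$.*

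**Proof.** The lower bound is Theorem 5.1. For the upper bound, use the $O(\Delta+\log n)$ algorithm of [14] when $\Delta\le\sqrt n$, and Theorem 6.1 otherwise. ∎

## 7 Repairing a Greedy Colouring

The obstruction in Section 5 can also be stated without reference to any model of computation. In the next theorem, distances are measured in $G$, from the nearer end of the edge $e$.

**Theorem 7.1.**

*(a) Let $f$ be a greedy colouring of $G$, and let $e$ be an edge. Then $G-e$ has a greedy colouring that agrees with $f$ at all nodes at distance more than $\min\{\Delta-1,\sqrt{6n}\}$ from $e$.*

*(b) For every $k\ge3$, there is a graph $G$ with $n=k(k+1)/2$ and $\Delta=k-1$, a greedy colouring $f$, and an edge $e$, with the following property. Every greedy colouring of $G-e$ differs from $f$ at some node at distance at least $\Delta-1>\sqrt{2n}-3$ from $e$.*

**Proof.** (a) Let $e=uv$, where $f(u)<f(v)$. Order the nodes by increasing value of $f$. First-fit in this order reproduces $f$ on $G$. Now run it in the same order on $G-e$.

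A node other than $v$ changes colour only if an earlier neighbour does. So each changed node is reached from $v$ by a path along which $f$ strictly increases. Since $f(v)\ge2$ and $f\le\Delta+1$, this path has at most $\Delta-1$ edges. By Lemma 2.2, its ends are also within distance $\sqrt{6n}$.

(b) Take nodes $(i,a)$ for $1\le a\le i\le k$, and call $i$ the *layer*. Join $(i,a)$ to $(i+1,b)$ whenever $a<b$. Nodes in layer $i<k$ have degree $i$, and $(k,a)$ has degree $a-1$. So $\Delta=k-1$.

The colouring $f(i,a)=a$ is proper. It is greedy because $(i,a)$ is adjacent to $(i-1,b)$ for every $b<a$. Let $e$ be the edge from $(1,1)$ to $(2,2)$. All nodes of layer $k$ are at distance at least $k-2$ from $e$.

Suppose that a greedy colouring $g$ of $G-e$ agrees with $f$ on layer $k$. For $i\ge3$ and $a<i$, we have

$$\Gamma(i,a+1)\setminus\Gamma(i,a)=\{(i-1,a)\}.$$

So, by Lemma 5.2, if $g$ agrees with $f$ on layer $i\ge3$, then it does so on layer $i-1$. It follows that $g(2,1)=1$ and $g(2,2)=2$. But in $G-e$ every neighbour of $(2,2)$ is a neighbour of $(2,1)$, which contradicts Lemma 5.2. ∎

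The algorithms of [10, 20] first find a proper colouring and then convert it to a greedy one. The natural conversion recolours the colour classes in increasing order. It takes $O(\Delta)$ steps on a $(\Delta+1)$-colouring, and it leaves a greedy input unchanged. Our last result shows that no conversion with the latter property runs in $o(\Delta)$ steps, even on graphs with $\Delta=\Theta(\sqrt n)$.

**Corollary 7.2.** *Consider an algorithm whose input is a proper colouring. Suppose that within $t$ steps, with probability greater than $1/2$, it outputs a greedy colouring that equals the input whenever the input is greedy. If this holds on all networks with $k(k+1)/2$ nodes and maximum degree $k-1$, where $k\ge3$, then $t\ge k-2$. This remains true with unique identifiers, known $n$ and $\Delta$, and messages of unlimited length.*

**Proof.** Run the algorithm on the graphs $G$ and $G-e$ from Theorem 7.1(b). Use the input $f$ and the same identifiers in both, and the same channel numbers except at the ends of $e$. Both graphs have maximum degree $k-1$.

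If $t\le k-3$, then all nodes within distance $t$ of layer $k$ lie in layers $3,\dots,k$, where the two instances are identical. So the outputs of layer $k$ after $t$ steps have the same joint distribution in both.

On $G$, these outputs all agree with $f$ with probability greater than $1/2$. On $G-e$, the proof of Theorem 7.1(b) shows that the algorithm fails whenever this happens. So it succeeds on $G-e$ with probability less than $1/2$, a contradiction. ∎
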